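\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Adam}{\textsc{Adam}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\defeq}{\triangleq}
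\newcommand{\crit}{\E\|\nabla F(\bar{\bx}_\tau)\|_1^{[\lambda]}}

\title{A Short Proof That Adam Converges\\ in Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liu2026} proved that \Adam, with bias correction and a randomly scaled learning rate, converges on Lipschitz nonconvex objectives. The rate is $1/T^{\frac{2}{13}}$ under finite variance, and the result extends to heavy-tailed noise. The proof recasts \Adam{} as an online learner, bounds its discounted regret, and converts the regret into stationarity.

We give a short, elementary and self-contained proof of the full theorem. It rests on a one-step inequality that the moment estimates of \Adam{} satisfy for every input sequence. Applied to the stochastic gradients, the inequality shows that the momentum is small. Applied to the noise, it shows that the momentum is close to an average of true gradients. No regret bound or martingale moment inequality is needed. The resulting bound has explicit constants and is slightly sharper than the original.
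\end{abstract}

\section{Introduction}

\Adam{} \citep{kingma2015} is a standard method for training neural networks, whose losses are usually neither convex nor smooth. Finite-time guarantees for such objectives were first obtained for modified versions of the method, for instance with clipped updates \citep{ahncutkosky2024}. \citet[Theorem 1]{liu2026} then treated the original coordinatewise update, bias correction included, with a learning rate multiplied by an exponential random variable.

The proof of that theorem has several layers. \Adam{} is identified with Follow-the-Regularized-Leader (FTRL) running inside an online-to-nonconvex conversion. The conversion is extended to heavy tails by the von Bahr--Esseen martingale inequality. A regret bound is then derived for the bias-corrected stepsizes, which involves a calculus argument for an auxiliary sequence. Altogether, the argument uses nine lemmas and four results from other papers. Since the statement itself does not mention online learning, it is natural to ask:
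\begin{center}
\textit{Can the theorem be read directly from the recursions that define \Adam?}
\end{center}

\subsection{Our Contributions}

We show that it can.
\begin{itemize}
\item We give a potential, built from the moment estimates of \Adam, that satisfies a deterministic one-step inequality (Lemma~\ref{lem:step}). The proof completes a square and applies the Cauchy--Schwarz inequality in $\R^2$. Summing over time replaces both the regret analysis and the conversion.
\item We apply the same inequality to the noise sequence. This replaces the martingale moment inequality.
\item We obtain the theorem of \citet{liu2026} under the same assumptions, for the same output point, and for the same range of all parameters (Theorem~\ref{thm:main} and Remark~\ref{rem:liu}). One additive term and a factor $\sqrt{\beta_2}/\beta_1$ disappear from the bound. The rates in $T$ are unchanged.
\end{itemize}
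Sections~\ref{sec:potential} and~\ref{sec:analysis} contain the entire proof. The citations there only give credit.

\subsection{Related Work}

\paragraph{\Adam.}
For failures of \Adam{} with fixed hyperparameters, see \citet{reddi2018}. For rates on smooth objectives, see \citet{defossez2022} and, under heavy tails, \citet{jin2026}. \citet{barakat2021} study the continuous-time limit through a Lyapunov function containing the kinetic energy $m^2/(\epsilon+\sqrt v)$. Our potential consists of this energy and a correction for discrete time.

\paragraph{Online-to-Nonconvex Conversion.}
The conversion is due to \citet{cutkosky2023}. \citet{zhangcutkosky2024} introduced exponential random scaling, which we also use, and \citet{ahn2024} interpreted \Adam{} as FTRL. Modified versions of \Adam{} are analyzed in this way by \citet{ahncutkosky2024} and \citet{xie2026}. The work closest to ours is \citet{liu2026}. \citet{pang2026} obtains the same exponents for a version with one scalar second-moment estimate and $\beta_1\le\beta_2$, again through discounted regret and the von Bahr--Esseen inequality. We know of no earlier proof that avoids this route.

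Our treatment of the noise follows a known principle: a deterministic inequality yields a martingale inequality when its linear term has mean zero. See \citet{beiglbock2015} and, for regret inequalities, \citet{rakhlin2017}. Here the inequality already needed for \Adam{} serves this purpose too.

\paragraph{Nonsmooth nonconvex optimization.}
\citet{zhang2020} gave finite-time guarantees for stationarity in the sense of \citet{goldstein1977}. We use the relaxation of \citet{zhangcutkosky2024} in the $L_1$ form of \citet{ahncutkosky2024}. \citet{xiao2024} prove asymptotic convergence of \Adam-type methods on nonsmooth problems, using a kinetic energy for a differential inclusion.

\section{Preliminaries}

The setting is that of \citet{liu2026}.

\paragraph{Notation.}
We write $[n]\defeq\{1,\dots,n\}$, and $\bx[i]$ for the $i$-th coordinate of $\bx$. Squares, roots and quotients of vectors are coordinatewise, with the conventions $0/0=0$ and $0^0=1$. The symbol $\lesssim$ hides absolute constants only.

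\paragraph{Objective.}
The goal is to minimize a differentiable function $F:\R^d\to\R$. Its gradient need not be continuous.

\paragraph{Assumptions.}
Gradients are observed through an oracle $\bg(\bx;Z)$ with $Z\sim\mathbb D$.

\begin{assumption}[Lower boundedness]\label{as:lb}
$F_\star\defeq\inf_{\bx}F(\bx)>-\infty$.
\end{assumption}
\begin{assumption}[Lipschitzness]\label{as:lip}
For some $\bG\in\R^d_{>0}$, we have $|\nabla_iF(\bx)|\le\bG[i]$ for all $\bx$ and $i$.
\end{assumption}
\begin{assumption}[Unbiased stochastic gradient]\label{as:unb}
$\E[\bg(\bx;Z)]=\nabla F(\bx)$ for all $\bx$.
\end{assumption}
\begin{assumption}[Heavy-tailed noise]\label{as:tail}
For some $p\in(1,2]$ and $\bsig\in\R^d_{\ge0}$, we have $\E|\bg(\bx;Z)[i]-\nabla_iF(\bx)|^p\le\bsig[i]^p$ for all $\bx$ and $i$.
\end{assumption}

\citet{liu2026} also lists the fundamental theorem of calculus along segments as an assumption, noting that it is automatic for a differentiable Lipschitz function.

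\paragraph{Metric.}
A point is nearly stationary if some distribution concentrated around it has a small mean gradient.

\begin{defn}[\citealp{ahncutkosky2024}]\label{def:metric}
For $\lambda>0$, let
\[
\|\nabla F(\bx)\|_1^{[\lambda]}\defeq\inf\left\{\|\E[\nabla F(\by)]\|_1+\lambda\,\E\|\by-\bx\|_2^2\right\},
\]
where the infimum is over random vectors $\by$ with mean $\bx$.
\end{defn}

\paragraph{Two notions.}
As in \citet{ahn2025}, the output is an exponential moving average of the iterates at a random time. For $\beta_1\in[0,1)$ and $1\le s\le t\le T$, put
\[
w_t\defeq\frac{1-\beta_1^t}{1-\beta_1},\qquad
\pi_{t,s}\defeq\frac{\beta_1^{t-s}}{w_t},\qquad
a_t\defeq\begin{cases}1-\beta_1&t<T,\\1&t=T.\end{cases}
\]

\begin{defn}[Moving average and random index]\label{def:tau}
Let $\bar\bx_t\defeq\sum_{s=1}^t\pi_{t,s}\bx_s$. The index $\tau\in[T]$ is drawn independently of the algorithm, with $\Pr[\tau=t]=a_tw_t/T$.
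\end{defn}

\section{\Adam{} and Its Convergence Rates}

\begin{algorithm}[H]
\caption{\Adam{} \citep{kingma2015}}\label{alg:adam}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_1\in\R^d$, $\beta_1,\beta_2\in[0,1)$, $\epsilon\ge0$, learning rates $\gamma_1,\dots,\gamma_T$
\STATE $\bmm_0=\bv_0=\boldsymbol 0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE $\bg_t=\bg(\bx_t;Z_t)$ with a fresh sample $Z_t\sim\mathbb D$
\STATE $\bmm_t=\beta_1\bmm_{t-1}+(1-\beta_1)\bg_t$ and $\hat\bmm_t=\bmm_t/(1-\beta_1^t)$
\STATE $\bv_t=\beta_2\bv_{t-1}+(1-\beta_2)\bg_t^2$ and $\hat\bv_t=\bv_t/(1-\beta_2^t)$
\STATE $\bx_{t+1}=\bx_t-\gamma_t\hat\bmm_t/(\epsilon+\sqrt{\hat\bv_t})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, we keep the standing condition $\rho\defeq\beta_1/\sqrt{\beta_2}\in[0,1)$ of \citet{liu2026}. The bound involves $\Delta\defeq F(\bx_1)-F_\star$ and
\[
M\defeq\|\bG\|_1+2(1-\beta_2)^{\frac12-\frac1p}\|\bsig\|_1,\qquad
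\kappa\defeq\frac{(1-\beta_1)(1-\beta_1+\frac{\beta_1}{T})}{(1-\beta_2)\sqrt{1-\rho^2}}.
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:lb}--\ref{as:tail} hold. Run Algorithm~\ref{alg:adam} with $\gamma_t=\gamma\alpha_t$, where $\gamma>0$ and the $\alpha_t\sim\mathrm{Exp}(1)$ are independent of each other and of the samples. Then
\[
\crit\le4\sqrt{(d\epsilon+M)\left(\frac{\Delta}{\gamma T}+\kappa M\right)}+\frac{2\beta_1\lambda d\gamma^2}{(1-\beta_2)(1-\rho^2)}.
\]
\end{thm}

The proof is given in Section~\ref{sec:proof}.

\begin{rem}[The original statement]\label{rem:liu}
Put
\[
A\defeq\frac{(1-\beta_1)(1-\beta_1+\frac{\beta_1}{T})}{\rho\sqrt{1-\rho^2}},\qquad
B\defeq\frac{\|\bG\|_1}{\sqrt{1-\beta_2}}+\frac{\|\bsig\|_1}{(1-\beta_2)^{\frac1p}}.
\]
Theorem 1 of \citet{liu2026} asserts that
\begin{align*}
\crit\lesssim{}&\sqrt{\frac{d\epsilon\Delta}{\gamma T}}+\sqrt A\,B+\sqrt{\left(\frac{\sqrt{1-\beta_2}\,\Delta}{\gamma T}+\frac{Ad\epsilon}{\sqrt{1-\beta_2}}\right)B}\\
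&+\frac{\|\bsig\|_1}{(1-\beta_1)^{\frac1p}T}+\frac{\beta_1\lambda d\gamma^2}{(1-\beta_2)(1-\rho^2)}.
\end{align*}
Since $M\le2\sqrt{1-\beta_2}\,B$ and $\kappa\le A/(1-\beta_2)$, the product under the square root in Theorem~\ref{thm:main} is at most
\[
\frac{d\epsilon\Delta}{\gamma T}+4AB^2+2\left(\frac{\sqrt{1-\beta_2}\,\Delta}{\gamma T}+\frac{Ad\epsilon}{\sqrt{1-\beta_2}}\right)B.
\]
So Theorem~\ref{thm:main} implies the original statement. Neither its fourth term nor the factor $1/\rho$ in $A$ is needed.
\end{rem}

\subsection{Rate with Known Problem-Dependent Parameters}

For completeness, we recover the rates of \citet{liu2026}. Let $L\defeq d\epsilon+\|\bG+\bsig\|_1$ and $\beta_1=\beta_2=1-b$, where $\frac1{T+1}\le b<1$. Then $1-\rho^2=b$, $\kappa\le2\sqrt b$ and $d\epsilon+M\le2Lb^{\frac12-\frac1p}$. Theorem~\ref{thm:main} becomes
\begin{equation}\label{eq:equal}
\crit\lesssim\sqrt{\frac{L\Delta\,b^{\frac12-\frac1p}}{\gamma T}}+Lb^{\frac34-\frac1p}+\frac{\lambda d\gamma^2}{b^2}.
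\end{equation}

\begin{cor}
Suppose $p\in(4/3,2]$ and $\Delta>0$, and put $X\defeq\sqrt{\lambda d}\,\Delta/(L^{3/2}T)$. The choice
\[
b=\min\left\{\frac12,\max\left\{X^{\frac{8p}{19p-12}},\frac1{T+1}\right\}\right\},\qquad
\gamma=\left(\frac{L\Delta\,b^{\frac92-\frac1p}}{\lambda^2d^2T}\right)^{\frac15}
\]
gives
\[
\crit\lesssim L\left(X^{\frac25}+T^{-\frac{3p-4}{4p}}+X^{\frac{2(3p-4)}{19p-12}}\right).
\]
For $p=2$, this is the rate $1/T^{\frac2{13}}$.
\end{cor}

\begin{proof}
The first and third terms of \eqref{eq:equal} both equal $L(Xb^{-\frac12-\frac1p})^{\frac25}$. If $b\ge X^{\frac{8p}{19p-12}}$, this is at most the second term. Otherwise $b=\frac12$, and it is $\lesssim LX^{\frac25}$. To bound the second term, use $b\le\max\{X^{\frac{8p}{19p-12}},1/T\}$.
\end{proof}

\subsection{Rate with Unknown Problem-Dependent Parameters}

\begin{cor}
Suppose $p\in(4/3,2]$. For any $C>0$, the choice $b=(T+1)^{-\frac8{13}}$ and $\gamma=CT^{-\frac9{13}}$ gives
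\[
\crit\lesssim\left(\sqrt{L\Delta/C}+L+\lambda dC^2\right)T^{-\frac{2(3p-4)}{13p}}.
\]
\end{cor}

\begin{proof}
The terms of \eqref{eq:equal} decay in $T$ with exponents $\frac{4(p-1)}{13p}$, $\frac{2(3p-4)}{13p}$ and $\frac2{13}$. The second is the smallest because $p\le2$.
\end{proof}

\section{Understanding \Adam{} via a Potential}\label{sec:potential}

This section is deterministic and concerns one coordinate. Feed arbitrary real numbers $z_1,\dots,z_T$, in place of the gradients, into Lines 5 and 6 of Algorithm~\ref{alg:adam}, and call the results $\hat m_t$ and $\hat v_t$. Define
\[
u_t\defeq\frac{\hat m_t}{\epsilon+\sqrt{\hat v_t}},\qquad
h_t\defeq w_t\left(\epsilon+\sqrt{\hat v_t}\right),\qquad
r_t\defeq\sqrt{\frac{1-\beta_2^t}{1-\beta_2}\,\hat v_t},
\]
and $u_0=h_0=r_0=0$. Unrolling the two recursions gives
\begin{equation}\label{eq:unroll}
h_tu_t=w_t\hat m_t=\sum_{s=1}^t\beta_1^{t-s}z_s,\qquad r_t^2=\sum_{s=1}^t\beta_2^{t-s}z_s^2.
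\end{equation}
This also holds when $\epsilon+\sqrt{\hat v_t}=0$, since then $z_1=\dots=z_t=0$ and $u_t=0$.

\subsection{Basic Properties of the Update}

We first record three bounds. They also appear, in the language of FTRL, in \citet[Lemmas 4--6]{liu2026}; the proof below is shorter.

\begin{lem}\label{lem:basic}
Let $D\defeq\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\rho^2)}}$. For every $t\in[T]$,
\[
|u_t|\le D,\qquad r_t\le Dh_t,\qquad h_t\ge\beta_1h_{t-1}.
\]
\end{lem}

\begin{proof}
Let $c\defeq(\sum_{k=0}^{t-1}\rho^{2k})^{1/2}\ge1$. By \eqref{eq:unroll} and Cauchy--Schwarz, $h_t|u_t|\le cr_t$. The inequality $(1-x^2)(1-y^2)\le(1-xy)^2$, with $x=\rho^t$ and $y=\beta_2^{t/2}$, gives
\[
c^2r_t^2=\frac{(1-\rho^{2t})(1-\beta_2^t)}{(1-\rho^2)(1-\beta_2)}\,\hat v_t\le\frac{(1-\beta_1^t)^2}{(1-\rho^2)(1-\beta_2)}\,\hat v_t\le D^2h_t^2.
\]
The first two bounds follow.

The third is trivial for $t=1$. For $t\ge2$, consider on $[0,1)$ the increasing function
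\[
q(x)\defeq\frac{x-x^t}{1-x^t}=1-\frac1{1+x+\dots+x^{t-1}}.
\]
It satisfies $q(x^2)=q(x)\frac{x+x^t}{1+x^t}\ge q(x)\,x\ge q(x)^2$. Dropping $z_t^2$ from $\hat v_t$ and using $\beta_2\ge\beta_1^2$, we get
\[
\hat v_t\ge q(\beta_2)\,\hat v_{t-1}\ge q(\beta_1)^2\,\hat v_{t-1}.
\]
As $q(\beta_1)=\beta_1w_{t-1}/w_t\le1$, this yields $h_t\ge w_tq(\beta_1)(\epsilon+\sqrt{\hat v_{t-1}})=\beta_1h_{t-1}$.
\end{proof}

\subsection{A One-Step Inequality}

The energy $h_tu_t^2$ is naturally controlled by the product $z_tu_t$. The decrease of $F$, however, will involve the lagged product $z_tu_{t-1}$. Subtracting a multiple of $r_t$ from the energy pays for this lag, however large $z_t$ may be.

\begin{lem}\label{lem:step}
Let $\Phi_t\defeq h_tu_t^2-4Dr_t$. For every $t\in[T]$,
\[
\Phi_t-\beta_1\Phi_{t-1}\le2z_tu_{t-1}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:unroll}, $z_t=h_tu_t-\beta_1h_{t-1}u_{t-1}$. Multiply by $2u_t$, use $h_t\ge\beta_1h_{t-1}$, and complete the square:
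\begin{align}
2z_tu_t&\ge h_tu_t^2+\beta_1h_{t-1}(u_t^2-2u_tu_{t-1})\notag\\
&=h_tu_t^2-\beta_1h_{t-1}u_{t-1}^2+\beta_1h_{t-1}(u_t-u_{t-1})^2.\label{eq:square}
\end{align}
By Lemma~\ref{lem:basic}, $u_t-u_{t-1}=2D\theta$ for some $\theta\in[-1,1]$, and $Dh_{t-1}\ge r_{t-1}$. So \eqref{eq:square} gives
\[
h_tu_t^2-\beta_1h_{t-1}u_{t-1}^2-2z_tu_{t-1}\le4D\left(\theta z_t-\theta^2\beta_1r_{t-1}\right).
\]
Subtracting $4D(r_t-\beta_1r_{t-1})$ from both sides, we obtain
\[
\Phi_t-\beta_1\Phi_{t-1}-2z_tu_{t-1}\le4D\left(\theta z_t+(1-\theta^2)\beta_1r_{t-1}-r_t\right).
\]
The vector $(\theta,1-\theta^2)$ has length at most $1$. The vector $(z_t,\beta_1r_{t-1})$ has length at most $(z_t^2+\beta_2r_{t-1}^2)^{1/2}=r_t$. Their inner product is therefore at most $r_t$, and the right-hand side is nonpositive.
\end{proof}

\begin{rem}
Inequality \eqref{eq:square} corresponds to the usual one-step estimate for FTRL. Scale-free analyses \citep{orabonapal2018,liu2026} go on to bound its error by a minimum of two expressions and then estimate the sum of these minima. Keeping the negative square allows a single inner product to do that work.
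\end{rem}

\section{Theoretical Analysis}\label{sec:analysis}

We now work in the setting of Theorem~\ref{thm:main} and write $\bxi_t\defeq\bg_t-\nabla F(\bx_t)$. For a sequence of vectors $\bz=(\bz_1,\dots,\bz_T)$, let $\hat\bmm_t^{\bz}$, $\hat\bv_t^{\bz}$, $\bu_t^{\bz}$ and $\br_t^{\bz}$ be the quantities of Section~\ref{sec:potential}, computed in each coordinate. In this notation,
\[
\hat\bmm_t^{\bz}=\sum_{s=1}^t\pi_{t,s}\bz_s\qquad\text{and}\qquad\bx_{t+1}=\bx_t-\gamma\alpha_t\bu_t^{\bg}.
\]
All expectations below are finite, because $\bu_t^{\bz}$ is bounded, $\bxi_t$ is integrable and $F$ is Lipschitz.

\subsection{The Core Result}

The next lemma says that the momentum of a sequence is small unless its terms correlate with the preceding directions. Its hypothesis holds for both $\bz=\bg$ and $\bz=\bxi$.

\begin{lem}\label{lem:core}
Let $\bz_1,\dots,\bz_T$ be random vectors, independent of $\tau$, such that $|\bz_t[i]|\le\bG[i]+|\bxi_t[i]|$ for all $t$ and $i$. Then
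\[
\left(\E\|\hat\bmm_\tau^{\bz}\|_1\right)^2\le(d\epsilon+M)\left(\frac2T\sum_{t=1}^T\E\langle\bz_t,\bu_{t-1}^{\bz}\rangle+4\kappa M\right).
\]
\end{lem}

\begin{proof}
We omit the superscript, and begin by bounding the denominators as in \citet{liu2026}. Let $n_t\defeq\frac{1-\beta_2^t}{1-\beta_2}$. Since $1<p\le2$, we have $\sum_{k=0}^{t-1}\beta_2^{pk/2}\le\frac{1-\beta_2^t}{1-\sqrt{\beta_2}}\le2n_t$. By \eqref{eq:unroll}, the triangle inequality, $\|\cdot\|_2\le\|\cdot\|_p$, Jensen's inequality and Assumption~\ref{as:tail},
\[
\E\,\br_t[i]\le\sqrt{n_t}\,\bG[i]+\E\left[\left(\sum_{s=1}^t\beta_2^{\frac{p(t-s)}2}|\bxi_s[i]|^p\right)^{\frac1p}\right]\le\sqrt{n_t}\,\bG[i]+2n_t^{\frac1p}\bsig[i].
\]
As $\br_t=\sqrt{n_t\hat\bv_t}$ and $n_t\le1/(1-\beta_2)$, it follows that
\begin{equation}\label{eq:moment}
\E\big\|\sqrt{\hat\bv_t}\big\|_1\le M,\qquad\E\|\br_t\|_1\le\frac M{\sqrt{1-\beta_2}}.
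\end{equation}

Next, sum Lemma~\ref{lem:step} over $t$. Since $\Phi_0=0$, each coordinate satisfies
\[
\sum_{t=1}^Ta_t\left(h_tu_t^2-4Dr_t\right)\le2\sum_{t=1}^Tz_tu_{t-1}.
\]
By Definition~\ref{def:tau}, $a_th_t/T=\Pr[\tau=t]\,(\epsilon+\sqrt{\hat v_t})$. Moreover,
\[
\frac DT\sum_{t=1}^Ta_t=D\left(1-\beta_1+\frac{\beta_1}T\right)=\kappa\sqrt{1-\beta_2}.
\]
Dividing by $T$, summing over coordinates, taking expectations and using \eqref{eq:moment}, we find
\[
Q\defeq\E\sum_{i=1}^d\left(\epsilon+\sqrt{\hat\bv_\tau[i]}\right)\bu_\tau[i]^2\le\frac2T\sum_{t=1}^T\E\langle\bz_t,\bu_{t-1}\rangle+4\kappa M.
\]
Finally, $\|\hat\bmm_\tau\|_1=\sum_i(\epsilon+\sqrt{\hat\bv_\tau[i]})\,|\bu_\tau[i]|$. By Cauchy--Schwarz and \eqref{eq:moment},
\[
\left(\E\|\hat\bmm_\tau\|_1\right)^2\le\left(d\epsilon+\E\big\|\sqrt{\hat\bv_\tau}\big\|_1\right)Q\le(d\epsilon+M)\,Q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

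\begin{proof}
In Definition~\ref{def:metric} at the point $\bar\bx_t$, let $\by=\bx_s$ with probability $\pi_{t,s}$. The mean gradient of this distribution is $\hat\bmm_t^{\bg}-\hat\bmm_t^{\bxi}$, so
\begin{equation}\label{eq:split}
\|\nabla F(\bar\bx_t)\|_1^{[\lambda]}\le\|\hat\bmm_t^{\bg}\|_1+\|\hat\bmm_t^{\bxi}\|_1+\lambda V_t,\qquad V_t\defeq\sum_{s=1}^t\pi_{t,s}\|\bx_s-\bar\bx_t\|_2^2.
\end{equation}
We bound the three terms in turn.

\smallskip\noindent\textit{The momentum.}
If $f$ is differentiable and Lipschitz and $\alpha\sim\mathrm{Exp}(1)$, Fubini's theorem gives the identity of \citet{zhangcutkosky2024}:
\[
\E[f(\alpha)-f(0)]=\int_0^\infty f'(s)\Pr[\alpha>s]\,\mathrm ds=\int_0^\infty f'(s)e^{-s}\,\mathrm ds=\E[f'(\alpha)].
\]
For $t\ge2$, condition on $(\bx_{t-1},\bu_{t-1}^{\bg})$, which is independent of $\alpha_{t-1}$, and take $f(s)=F(\bx_{t-1}-\gamma s\bu_{t-1}^{\bg})$. This yields
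\[
\E[F(\bx_{t-1})-F(\bx_t)]=\gamma\,\E\langle\nabla F(\bx_t),\bu_{t-1}^{\bg}\rangle=\gamma\,\E\langle\bg_t,\bu_{t-1}^{\bg}\rangle,
\]
where the last step uses Assumption~\ref{as:unb} and the independence of $Z_t$ from $(\bx_t,\bu_{t-1}^{\bg})$. Since $\bu_0^{\bg}=\boldsymbol0$, telescoping gives $\sum_{t=1}^T\E\langle\bg_t,\bu_{t-1}^{\bg}\rangle\le\Delta/\gamma$. By Lemma~\ref{lem:core} with $\bz=\bg$,
\begin{equation}\label{eq:g}
\E\|\hat\bmm_\tau^{\bg}\|_1\le2\sqrt{(d\epsilon+M)\left(\frac\Delta{\gamma T}+\kappa M\right)}.
\end{equation}

\smallskip\noindent\textit{The noise.}
The vector $\bu_{t-1}^{\bxi}$ is a bounded function of $\bxi_1,\dots,\bxi_{t-1}$, so $\E\langle\bxi_t,\bu_{t-1}^{\bxi}\rangle=0$ by Assumption~\ref{as:unb}. By Lemma~\ref{lem:core} with $\bz=\bxi$,
\begin{equation}\label{eq:xi}
\E\|\hat\bmm_\tau^{\bxi}\|_1\le2\sqrt{(d\epsilon+M)\,\kappa M}.
\end{equation}

\smallskip\noindent\textit{The variance.}
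The mean minimizes the mean squared distance, so $V_t\le\sum_{k=0}^{t-1}\pi_{t,t-k}\|\bx_{t-k}-\bx_t\|_2^2$. By Lemma~\ref{lem:basic},
\[
\E\|\bx_{t-k}-\bx_t\|_2^2\le d\gamma^2D^2\,\E\left[(\alpha_{t-k}+\dots+\alpha_{t-1})^2\right]=d\gamma^2D^2\,k(k+1).
\]
The weights $\pi_{t,t-k}$ form the geometric law $(1-\beta_1)\beta_1^k$ conditioned on $k<t$. Removing this conditioning can only raise the mean of the increasing function $k(k+1)$. Hence, for every $t$,
\begin{equation}\label{eq:var}
\E V_t\le d\gamma^2D^2\sum_{k=0}^\infty(1-\beta_1)\beta_1^k\,k(k+1)=\frac{2\beta_1d\gamma^2D^2}{(1-\beta_1)^2}=\frac{2\beta_1d\gamma^2}{(1-\beta_2)(1-\rho^2)}.
\end{equation}

Take $t=\tau$ in \eqref{eq:split}, take expectations, and insert \eqref{eq:g}, \eqref{eq:xi} and \eqref{eq:var}.
\end{proof}

\section{Conclusion}

The convergence theorem of \citet{liu2026} follows from one scalar inequality, applied to the stochastic gradients and to their noise. The exponential scaling turns the decrease of $F$ into a lagged inner product, and the tail index enters only through \eqref{eq:moment}.

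Our argument does not settle the questions raised by \citet{liu2026}. It still uses a random learning rate, and the rates require tuning to the horizon. It improves neither the exponent $\frac2{13}$ nor the threshold $p>\frac43$.

\end{document}
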